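# Influence Estimation Without Randomness on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the expected spread of a cascade be computed to a prescribed accuracy on every network without using random numbers? In the *independent cascade* model, message passing is deterministic but can be far off on graphs with loops, and exact methods take time exponential in the number of nodes $n$. We give a deterministic algorithm that computes every final activation probability within a factor $1\pm\varepsilon$ in time $\exp(\widetilde O(\sqrt n))$. It works on every directed graph, for all transmission probabilities and all independent initial conditions. To our knowledge, it is the first deterministic subexponential-time approximation scheme for influence estimation, and for the classical *two-terminal reliability* problem. The key fact is that if an $\widetilde O(n^{-1/2})$ fraction of the transmissions is set aside at random, then with very high probability every influenced node can still be reached using only logarithmically many of them. We also give a deterministic quasi-polynomial algorithm for the *linear threshold* model with uniform thresholds. In both models, the $(1-1/e-\varepsilon)$ guarantee for influence maximization follows within the same time bounds.

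## 1. Introduction

*Influence estimation* asks for the expected number of nodes that a spreading process will reach. It is the basic subroutine of the greedy algorithm for influence maximization in the Independent Cascade (IC) and Linear Threshold (LT) models [KKT03]. Exact evaluation is #P-hard, so that algorithm relies on simulation. Lokhov and Saad [LS19] asked for a method with guarantees that does not sample, and proposed dynamic message passing (DMP). They proved that DMP is exact on trees and gives an upper bound in general.

The bound can be arbitrarily loose. Take a directed triangle whose edges always transmit, and seed one node with probability $\alpha>0$. Every node is then influenced with probability $\alpha$, while the DMP estimates converge to $1$. For arbitrary graphs, we know of no earlier deterministic approximation scheme that improves on the $2^{O(n)}$ cost of exact evaluation.

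In this paper we reduce this cost to $\exp(\widetilde O(\sqrt n))$, where $\widetilde O$ hides powers of the logarithms of the input length and of $1/\varepsilon$. We develop two algorithms. **LayerList** constructs an explicit list of live-edge graphs that can replace Monte Carlo samples for all seed sets at once. **LevelEst** combines such lists to obtain each marginal with small *relative* error, even when the marginal is exponentially small. Neither algorithm assumes anything about degrees, loops or decay of correlations. The guarantees hold at the given transmission probabilities, including critical ones. Appendix A treats threshold models.

## 2. Related work

### 2.1 Sampling methods

Simulation estimates the influence of a seed set in randomized polynomial time [KKT03], and reverse sampling makes influence maximization very fast [BBCL14, Zha26]. Relative error for a single marginal is harder. This is the two-terminal reliability problem, one of Valiant's original #P-complete problems [Val79]. A randomized polynomial-time scheme for general graphs was found only recently, by Feng, Fu and Guo [FFG26]. All these algorithms are much faster than ours, but they use randomness and may fail.

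### 2.2 Analytical methods

Message passing [KN10, LS19] can be corrected for short loops [CN19]. See [PK26] for further recent estimators. These methods are not approximation schemes on general graphs.

Exact evaluation takes time $2^{O(n)}$ by recursion over node subsets [Buz83], and linear time on graphs of bounded pathwidth [NN26]. The latter paper points to the lack of deterministic guarantees for influence maximization as a motivation. Exact methods that compile reachability into d-DNNF circuits need size $2^{\Omega(n)}$ [Lin26].

For a time horizon $T$, activation is a formula in disjunctive normal form (DNF) of width $T$. Generators for DNFs [DETT10] therefore give additive approximations in time $\exp(\widetilde O(T))$. This is no help when a cascade lasts for order $n$ steps.

### 2.3 Additional related work

We use several known ideas.

- Fixing random variables in stages, each of which faces a simple test, goes back to Ajtai and Wigderson [AW85].
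- Exponential thresholds for epidemics are due to Sellke [Sel83].
- Lemma 2 is a sprinkling argument, close in spirit to Menshikov's renewal at pivotal edges [Men86].
- Lemma 5 uses the Chebyshev approximation of a union from [LN90].
- Processing nodes in order of decreasing marginal, while passing on a pool of partial explorations, is the organizing principle of [FFG26].
- Obtaining rough estimates by slowly changing the parameters follows [JSV04].

The main new ingredient is Lemma 2, which makes each stage simple although cascades can be long and cyclic.

## 3. Model and Problem Definition

### 3.1 Model

Let $G=(V,E)$ be a directed graph on $n\ge2$ nodes, without self-loops or parallel edges. Each edge $e$ is independently *live* with rational probability $b_e\in(0,1]$, and $\mathbf d\subseteq E$ denotes the set of live edges. Each node $i$ is independently a seed with rational probability $p_i(0)$. The nodes eventually influenced are those reachable from a seed along live edges.

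We write "$S\leadsto Z$ in $F$" if the edge set $F$ contains a path, possibly of length zero, from a node of $S$ to a node of $Z$. The input length in bits is denoted by $I\ge n$.

### 3.2 Influence function and marginal probabilities

Let $p_i(T)$ be the probability that $i$ is active at time $T$, and put $p_i=p_i(\infty)$. The influence is $\sigma=\sum_i p_i$, written $\sigma(S)$ for a fixed seed set $S$.

Add a source $s$ with an edge of probability $p_i(0)$ to each node $i$. Then $p_i=\Pr[s\leadsto i\text{ in }\mathbf d]$, which is a two-terminal reliability. Undirected reliability is included by replacing each edge with two independent arcs [Bal80].

### 3.3 Tools

We use the following results.

- **Bazzi's theorem** [Baz09]. There is $\kappa=O(\log^2(M/\eta))$ such that every DNF with at most $M$ terms has the same acceptance probability, up to $\eta$, under uniform bits and under any $\kappa$-wise independent uniform bits. On $r$ bits there is an explicit $\kappa$-wise independent sample space of size $r^{O(\kappa)}$ [ABI86].
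- **Harris's inequality** [Har60]. Increasing events of independent edges satisfy $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$.
- **The BK inequality** [BK85]. Two such events occur on disjoint sets of live edges with probability at most $\Pr[\mathcal A]\Pr[\mathcal B]$.

## 4. Layer-by-Layer Method

In this section we split the live edges into thin independent layers. We first show that a cascade needs few edges from any one layer, and then replace the layers one at a time.

### 4.1 A cascade needs few edges of a thin layer

For rates $\lambda_e\in[0,\infty]$, let $\mathcal R(\lambda)$ be the random edge set that contains each $e$ independently with probability $1-e^{-\lambda_e}$. Taking a union of independent sets adds their rates. Fix an integer $\ell\ge1$ and put
$$\eta=e^{-\ell},\qquad q=\frac1{\lceil\sqrt{n(\ell+1)}\,\rceil}\le\frac12,\qquad w=8\ell. \tag{1}$$

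**Lemma 1 (Thinning).** *Consider any rates $\lambda$ on at most $n$ nodes, a node set $U$ and a node $v$. Let $\pi(\theta)=\Pr[U\leadsto v\text{ in }\mathcal R(\theta\lambda)]$. Then $\pi(1-q)\ge(\pi(1)-\eta)/8$.*

The proof, in Appendix C, is a change of measure on $n$ exponential variables. Lemma 1 only retains a constant fraction of the probability. Since it holds on every subgraph, however, it can be applied again each time the thinned cascade stops.

**Lemma 2 (Few sprinkled edges suffice).** *Let $x\sim\mathcal R(q\lambda)$ and $y\sim\mathcal R((1-q)\lambda)$ be independent, and let $S\subseteq V$. Define the cost $c(v)$ as the least number of edges outside $y$ on a path from $S$ to $v$ in $x\cup y$, with $c(v)=\infty$ if there is no path. Then for every $v$,*
$$\Pr[w<c(v)<\infty]\le2\eta .$$

*Proof.* Fix $j\ge0$ and let $C=\{u:c(u)<j\}$. This set can be found by a search that inspects only edges with tail in $C$. Condition on $C$ and on the states of those edges in both $x$ and $y$. Edges with tail outside $C$ keep their original law.

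If $j=0$, put $U=S$. Otherwise, let $U$ consist of the heads of the $x$-edges leaving $C$. No $y$-edge leaves $C$. For $v\notin C$ we claim that:

1. $c(v)<\infty$ if and only if $U\leadsto v$ in $x\cup y$ within $V\setminus C$;
2. $c(v)=j$ if $U\leadsto v$ in $y$ within $V\setminus C$.

The first statement follows by taking the part of a path after its last visit to $C$. The second holds because every node of $U$ has cost at most $j$.

Apply Lemma 1 on $V\setminus C$ and average over the conditioning. With $a_j=\Pr[j\le c(v)<\infty]$, this gives
$$a_j-a_{j+1}=\Pr[c(v)=j]\ge(a_j-\eta)/8 .$$
Hence $a_{j+1}-\eta\le\frac78(a_j-\eta)$, and so $a_{w+1}\le\eta+(7/8)^{8\ell}\le2\eta$. ∎

A particular live path may contain about $qn\approx\sqrt n$ edges of $x$. The lemma says that, with high probability, some other path avoids all but $O(\ell)$ of them.

### 4.2 Replacing one layer

A *connection event* is a set of the form
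$$\{\mathbf d\subseteq E:\ S\leadsto Z\text{ in }H\cup(\mathbf d\cap F)\},$$
where $S,Z\subseteq V$, $H\subseteq V\times V$ and $F\subseteq E$ are fixed. A *test* is a union of at most $n$ events, each of which is an intersection of two connection events. In particular, a connection event is a test. If $\Psi$ is a test and $Y\subseteq E$ is fixed, then $\{\mathbf d:Y\cup\mathbf d\in\Psi\}$ is again a test.

**Lemma 3 (One layer).** *Let $x,y$ be as in Lemma 2, with rates on $E$. Let $\tilde x\subseteq E$ be random and independent of $y$. Suppose that every monotone DNF of width at most $2w$ in the edge indicators has the same probability under $\tilde x$ and under $x$, up to $\eta$. Then every test $\Psi$ satisfies*
$$\big|\Pr[\tilde x\cup y\in\Psi]-\Pr[x\cup y\in\Psi]\big|\le9n^2\eta .$$

*Proof.* Consider one of the at most $2n$ connection events in $\Psi$. Define costs from its set $S$ as in Lemma 2, using the layers $H\cup(x\cap F)$ and $H\cup(y\cap F)$. These correspond to rate $\infty$ on $H$, rate $\lambda$ on $F\setminus H$, and rate $0$ elsewhere. Thus $\Pr[c(u)=w+1]\le2\eta$ for every $u$.

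For fixed $y$, the event $c(u)\le j$ is a monotone DNF of width at most $j$ in $x$. Taking $j=w$ and $j=w+1$ shows that $\Pr[c(u)=w+1]\le4\eta$ when $\tilde x$ replaces $x$.

Let $\mathcal B$ be the event that some node has cost exactly $w+1$ for one of the connection events. It has probability at most $8n^2\eta$ under either distribution. Costs increase by at most one along an edge, so outside $\mathcal B$ every finite cost is at most $w$.

Form $\Psi'$ from $\Psi$ by requiring each connection to have cost at most $w$. Then $\Psi'\subseteq\Psi\subseteq\Psi'\cup\mathcal B$. For fixed $y$, the event $\Psi'$ is a monotone DNF of width at most $2w$, so its two probabilities differ by at most $\eta$. The total difference is at most $\eta+8n^2\eta$. ∎

## 5. Deterministic Influence Estimation

### 5.1 One list for all seed sets

> **Algorithm 1: LayerList$(G,\mathbf b,\delta)$**
>
> 1. Take the least integer $\ell\ge\ln n$ with $11n^2J\eta\le\delta$, where $J=2\ell/q$ and $\eta,q$ are as in (1).
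> 2. Put $\lambda_e=\min\{-\ln(1-b_e),\ell\}$ and $m=\lceil\log_2(4n^2/\eta)\rceil$.
> 3. For $j=1,\dots,J$, compute a multiple $\beta_{e,j}\in[0,1]$ of $2^{-m}$ within $2^{1-m}$ of $1-\exp(-q(1-q)^{j-1}\lambda_e)$.
> 4. Build a $\kappa$-wise independent space $\Omega$ on $m|E|$ bits, with $\kappa=C\ell^4$ for a large absolute constant $C$. Read each $z\in\Omega$ as one $m$-bit number $z_e\in[0,1)$ per edge, and put $\tilde x_j(z)=\{e:z_e<\beta_{e,j}\}$.
> 5. **Return** the list of the sets $\tilde x_1(z^1)\cup\dots\cup\tilde x_J(z^J)$ over all $(z^1,\dots,z^J)\in\Omega^J$.

**Theorem 4 (Explicit substitute for sampling).** *For $0<\delta\le1/2$, LayerList returns a list $\mathcal D$ of $\exp(O(\sqrt n\log^{13/2}(n/\delta)))$ edge sets, in time polynomial in this bound and in $I$. For every test $\Psi$, the fraction of $\mathcal D$ that lies in $\Psi$ is within $\delta$ of $\Pr[\mathbf d\in\Psi]$.*

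*Proof.* A monotone DNF of width at most $2w$ in the edges has at most $n^{4w}$ distinct terms. Evaluated at $\tilde x_j(z)$, it becomes a DNF in the bits of $z$ with at most $(n^22^m)^{2w}=\exp(O(\ell^2))$ terms. By Bazzi's theorem, drawing $z$ from $\Omega$ instead of uniformly changes its probability by at most $\eta/2$. The rounding in step 3 changes it by at most $n^22^{1-m}\le\eta/2$. So $\tilde x_j$ satisfies the hypothesis of Lemma 3 for the rates $(1-q)^{j-1}\lambda$.

Consider the unions of independent sets
$$\mathbf d^{(j)}=\tilde x_1\cup\dots\cup\tilde x_j\cup\mathcal R((1-q)^j\lambda),\qquad 0\le j\le J.$$
Condition on $\tilde x_1,\dots,\tilde x_{j-1}$ and apply Lemma 3. The probabilities of $\Psi$ under $\mathbf d^{(j-1)}$ and $\mathbf d^{(j)}$ differ by at most $9n^2\eta$.

Capping the rates at $\ell$ puts $\mathbf d^{(0)}$ within total variation distance $n^2\eta$ of $\mathbf d$. The last set in $\mathbf d^{(J)}$ is nonempty with probability at most $n^2\ell e^{-2\ell}\le n^2\eta$. The total error is therefore at most $11n^2J\eta\le\delta$.

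Finally, $\ell=O(\log(n/\delta))$, $J=O(\sqrt n\,\ell^{3/2})$ and $\log|\Omega|=O(\ell^5)$. ∎

Averaging over $\mathcal D$ thus gives $\sigma(S)$ within $n\delta$, simultaneously for all seed sets $S$.

### 5.2 Marginals with relative error

Theorem 4 cannot resolve exponentially small marginals at this cost. We therefore group the nodes into levels by the size of their marginals, and pass a message from each level to the next. The message is a measure on sets of nodes. The following lemma, proved in Appendix C, keeps its support small.

**Lemma 5 (Compression).** *Let $\nu$ be a measure on the subsets of a $W$-element set, given as a list with rational weights, and let $0<\delta\le1/2$. One can deterministically find $R=\exp(O(\sqrt W\log^2(W/\delta)))$ sets in its support, with repetitions, such that the following holds. If $\nu'$ spreads the total mass $|\nu|$ equally over them, then*
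$$|\nu'(A\cap Z\ne\emptyset)-\nu(A\cap Z\ne\emptyset)|\le\delta|\nu|\qquad\text{for every }Z.$$
*The time is polynomial in the bound on $R$ and in the length of the list.*

Call an instance *prepared* if it satisfies three conditions:

- it has a source $s$ from which every node is reachable in $G$;
- all edge probabilities are at least some given $\beta>0$;
- we have estimates $\hat g(v)\le1$ within a factor $4$ of $g(v)=\Pr[s\leadsto v\text{ in }\mathbf d]$, with $\hat g(s)=1$.

Appendix B reduces the general problem to prepared instances.

Let $N$ be three times the number of nodes of the prepared instance, and put
$$\Lambda=\big\lceil\max\{16/\beta,\ 64N^2/\varepsilon\}\big\rceil,\qquad \delta=\frac{\varepsilon}{2560N^4\Lambda^3}. \tag{2}$$
Attach to each node $v$ a new path $v\to v'\to v''$ whose two edges have probability $1/\Lambda$. Set $\hat g(v')=\hat g(v)/\Lambda$ and $\hat g(v'')=\hat g(v)/\Lambda^2$. There are now $N$ nodes. Define the levels
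$$L_k=\{v:\Lambda^{-k-1}<\hat g(v)\le\Lambda^{-k}\},$$
which are empty for $k<0$. Let $E_k$ be the set of edges from $L_k$ to $L_{k-1}\cup L_k\cup L_{k+1}$. For $A\subseteq L_k$, $d'\subseteq E_{k-1}$ and $d\subseteq E_k$, put
$$\Phi_k(A,d',d)=\{u\in L_{k+1}:A\leadsto u\text{ in }d'\cup d\}.$$

> **Algorithm 2: LevelEst$(G,\mathbf b,\hat g,\varepsilon)$**
>
> 1. Let $\mu_0$ be the unit mass at the pair $(\{s\},\emptyset)$.
> 2. For each $k=0,1,\dots$ with $L_{k+1}\ne\emptyset$:
>    - Run LayerList with error $\delta$ on the graph $(L_{k-2}\cup\dots\cup L_{k+2},\,E_k)$, obtaining $\mathcal D_k$.
>    - Divide the $\mu_k$-mass of each pair $(A,d')$ equally among the pairs $(\Phi_k(A,d',d),d)$ with $d\in\mathcal D_k$. Discard pairs whose first entry is empty.
>    - For each $d$ separately, compress the measure on first entries by Lemma 5 with error $\delta$. Call the result $\mu_{k+1}$.
> 3. For each input node $v$, **return** $\Lambda^2\mu_k(v''\in A)$, where $k$ is the level of $v''$.

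**Theorem 6 (Deterministic estimation on general graphs).** *There is a deterministic algorithm that, given any IC instance on $n$ nodes and $0<\varepsilon\le1/3$, returns numbers $\hat p_i$ with*
$$(1-\varepsilon)p_i\le\hat p_i\le(1+\varepsilon)p_i\qquad\text{for all }i\in V$$
*in time $\exp\big(O(\sqrt n\,\log^7(I/\varepsilon))\big)$. The same guarantee holds for the influence $\sigma$, and for directed and undirected two-terminal reliability.*

The proof is in Appendix B. For seed selection, the list alone is enough.

**Corollary 7 (Influence maximization).** *For every budget $k\ge1$, a set of at most $k$ seeds whose influence is at least $1-1/e-\varepsilon$ times the optimum can be found deterministically in time $\exp(\widetilde O(\sqrt n))$.*

*Proof.* Take $\delta=\varepsilon/(2n)$ in Theorem 4. The average over $\mathcal D$ of the number of nodes reached from $S$ is monotone and submodular in $S$, and is within $\varepsilon/2$ of $\sigma(S)$. Greedy selection maximizes this average within a factor $1-1/e$ [NWF78]. The claim follows because the optimum is at least $1$. ∎

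## 6. Conclusions

Final activation probabilities in the IC model can be approximated on every graph, without randomness, in time exponential in roughly $\sqrt n$. The square root comes from the thinning that a cascade tolerates in Lemma 1. Lemma 2 then reduces each thin layer to a formula of logarithmic width.

The result concerns worst-case complexity, and the algorithms are not practical competitors to DMP or to simulation. We do not obtain polynomial time, and Theorem 6 does not cover horizons $T<n-1$. Both remain open. Proposition 9 below shows that a polynomial-time result for all the cascade models considered in [LS19] would derandomize every efficient randomized algorithm.

## Appendix A. The linear threshold model

In the LT model the weights satisfy $\sum_jb_{ji}\le1$. Node $i$ activates once the total weight of its active in-neighbors reaches $\theta_i$. We first take independent thresholds, uniform on $[0,1]$, as in [KKT03].

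The relation to self-avoiding walks used below is known, and [VK10] raises the problem of evaluating the resulting probabilities. We generate the walk by Lévy's midpoint method, which makes each position depend on few random bits.

**Theorem 8 (Uniform thresholds).** *For every horizon $T\le\infty$, all marginals $p_i(T)$ can be computed deterministically within additive error $\varepsilon$ in time $\exp(O(\log^5(n/\varepsilon)))\cdot\mathrm{poly}(I)$. The same time suffices for a $(1\pm\varepsilon)$ approximation of the influence of a seed set, and for $(1-1/e-\varepsilon)$-approximate influence maximization.*

*Proof.* We may assume $T\le n-1$. By [KKT03], the process has the same law as the spread along live edges when each node $j$ independently selects at most one in-neighbor, choosing $l$ with probability $b_{lj}$.

Define a Markov chain on $V$ and two absorbing states $\top,\bot$, with transition matrix $P$. From $j$ it moves to $\top$ with probability $p_j(0)$, to $l$ with probability $(1-p_j(0))b_{lj}$, and to $\bot$ otherwise. Start it at $X_0=i$. Summing over the selected path from $i$ back to the first seed gives
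$$p_i(T)=\Pr[X_{T+1}=\top\text{, and no node of }V\text{ occurs twice in }X_0,\dots,X_T]. \tag{3}$$

Choose $h$ with $T+1\le2^h\le2n$. First draw $X_{2^h}$ from $P^{2^h}(i,\cdot)$. Then, for each dyadic interval $[a,a+2r]$ whose endpoints are known, draw $X_{a+r}=u$ with probability proportional to $P^r(X_a,u)P^r(u,X_{a+2r})$. By the Markov property, the resulting trajectory has the correct law.

Make each of these $2^h$ choices by inverse transform sampling from its own $m$-bit label. The total variation error is at most $2n(n+2)2^{-m}\le\varepsilon/2$ for some $m=O(\log(n/\varepsilon))$.

By induction on $j$, the two endpoints of a dyadic interval of depth $j$ depend jointly on $j+1$ labels. So each $X_t$ depends on at most $(h+1)m$ fixed bits. The complement of the event in (3) is therefore a union of $O(n^2)$ events, each depending on at most $2(h+1)m$ bits. It is a DNF with $\exp(O(\log^2(n/\varepsilon)))$ terms. By Bazzi's theorem, averaging over an $O(\log^4(n/\varepsilon))$-wise independent space gives its probability within $\varepsilon/2$.

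A nonempty seed set has influence at least $1$, so accuracy $\varepsilon/n$ per marginal gives relative error $\varepsilon$. Greedy selection of $k$ seeds from values accurate to $\varepsilon/(2k)$ loses at most $\varepsilon/k$ per step, and hence at most $\varepsilon$ in total. ∎

The threshold model in [LS19, Appendix A] instead has prescribed thresholds and random seeds. Berkowitz's slice construction [Ber82] shows that it can encode arbitrary circuits.

**Proposition 9 (Prescribed thresholds).** *Suppose that the final marginals of this model can be computed within $1/(10n)$ in deterministic polynomial time. Then promise-BPP equals promise-P.*

*Proof.* It suffices to estimate within $1/10$ the acceptance probability of a circuit $C$ on $r\ge2$ uniform bits. Move all negations to the inputs. For $0\le k\le r$, replace each $\neg x_i$ by the gate $[\sum_{j\ne i}x_j\ge k]$. The resulting monotone circuit $C_k$ agrees with $C$ when $|x|=k$. Put
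$$F_k=[\,|x|\ge k+1\,]\vee\big([\,|x|\ge k\,]\wedge C_k\big).$$
Then $\Pr[F_k=1]=\Pr[|x|>k]+\Pr[|x|=k,\ C(x)=1]$.

After constants are removed, each gate of $F_k$ is a threshold node with equal incoming weights. The inputs are nodes with threshold $1$ and no incoming edges, seeded with probability $1/2$. Estimate the output marginal, subtract the binomial tail, and sum over $k$. Each network has at least $r+1$ nodes, so the total error is at most $1/10$. ∎

## Appendix B. Proof of Theorem 6

We first analyze LevelEst, and then show how to prepare an arbitrary instance.

**Proposition 10 (Prepared instances).** *On a prepared instance, LevelEst returns every $g(v)$ within a factor $1\pm\varepsilon/2$. If each level has at most $W$ nodes, its running time is $\exp(O(\sqrt W\log^{13/2}\Lambda))$ times a polynomial in the input length.*

*Proof.* **Levels.** Harris's inequality gives
$$\Pr[u\leadsto v\text{ in }\mathbf d]\le g(v)/g(u). \tag{4}$$
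For an input edge $(u,v)$, it follows that $\hat g(v)\ge\beta\hat g(u)/16\ge\hat g(u)/\Lambda$. The attached edges raise the level by exactly one. So no edge raises the level by more than one. The nonempty levels are thus consecutive, and there are at most $N$ of them.

**Long retreats are negligible.** Call a walk from $s$ *admissible* if it is never two or more levels below the highest level it has visited so far.

Suppose that $v$ is reached, but not by an admissible live walk. Then a self-avoiding live path to $v$ visits some $u$ and later some $u^-$ at least two levels lower. For such a pair, $g(u)/g(u^-)\le16/\Lambda$. The connections $s\leadsto u$ and $u^-\leadsto v$ use disjoint edges. By the BK inequality and (4), the probability of this situation is at most
$$\sum_{u,u^-}g(u)\frac{g(v)}{g(u^-)}\le\frac{16N^2}{\Lambda}\,g(v)\le\frac\varepsilon4\,g(v). \tag{5}$$

**The exact recursion.** Let $A_k$ be the set of nodes that occur as the first level-$k$ node of some admissible live walk, and put $d_k=\mathbf d\cap E_k$. Between its first visits to $L_k$ and $L_{k+1}$, an admissible walk stays in $L_{k-1}\cup L_k$. Conversely, every such continuation is admissible. Hence
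$$A_0=\{s\},\qquad A_{k+1}=\Phi_k(A_k,d_{k-1},d_k). \tag{6}$$

If $v''$ has level $k$, then an admissible walk ending at $v$ never exceeds level $k-1$. So $v''\in A_k$ exactly when $v$ is reached admissibly and its two attached edges are live. By (5),
$$(1-\varepsilon/4)\,g(v)\le\Lambda^2\Pr[v''\in A_k]\le g(v). \tag{7}$$

**The error of the messages.** We prove by strong induction on $k$ that, for all $B\subseteq L_k$,
$$\big|\mu_k(A\cap B\ne\emptyset)-\Pr[A_k\cap B\ne\emptyset]\big|\le\frac{\varepsilon}{16}\Lambda^{-k-1}. \tag{8}$$
The case $k=0$ is exact. Fix $k\ge1$ and $B$. For $j<k$, apply the induction hypothesis with the set $L_j$. Since $\Pr[A_j\neq\emptyset]\le4N\Lambda^{-j}$, we get
$$|\mu_j|\le5N\Lambda^{-j}. \tag{9}$$

Start recursion (6) from $A_j=A$ and $d_{j-1}=d'$, with truly random $d_j,\dots,d_{k-1}$. Call the event $A_k\cap B\ne\emptyset$ *success*, and let $\psi_j(A,d')$ be its probability. The two terms in (8) are $\int\psi_k\,d\mu_k$ and $\int\psi_0\,d\mu_0$. Moreover, $\psi_j(\emptyset,d')=0$ and
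$$\psi_j(A,d')=\mathbb E\,\psi_{j+1}\big(\Phi_j(A,d',d_j),d_j\big).$$
We bound the change in $\int\psi_j\,d\mu_j$ from $j$ to $j+1$.

Let $\mathcal C_j$ be the event that $L_{j+1}\leadsto L_k$ in $d_{j+1}\cup\dots\cup d_{k-1}$. It holds trivially if $k=j+1$. Success from level $j$ or $j+1$ requires $\mathcal C_j$, as one sees from the part of the walk after its last visit to a level at most $j$. By (4),
$$\Pr[\mathcal C_j]\le16N^2\Lambda^{j+2-k}. \tag{10}$$

Fix $d_{j+1},\dots,d_{k-1}$. If $\mathcal C_j$ fails, neither operation of the algorithm causes any error. If it holds, each causes an error of at most $\delta$ per unit mass, as follows.

*Replacing $d_j$ by the list.* Fix $(A,d')$. If $k=j+1$, success is a connection event in $d_j$. Otherwise it equals
$$\bigcup_{u\in L_{j+1}}\{A\leadsto u\text{ in }d'\cup d_j\}\cap\{u\leadsto Z\text{ in }d_j\cup d_{j+1}\},$$
where $Z$ is the set of $z\in L_{j+2}$ for which $A_{j+2}=\{z\}$ leads to success. Here we use that each $\Phi_i$ preserves unions in its first argument. The set $Z$ does not depend on $d_j$. So success is a test on the graph passed to LayerList, and Theorem 4 applies.

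*Compressing.* Fix also $d_j=d$. As a function of $A_{j+1}$, success has the form $A_{j+1}\cap Z'\ne\emptyset$ for a fixed set $Z'$. So Lemma 5 applies.

Now average over $d_{j+1},\dots,d_{k-1}$ and use (9) and (10):
$$\Big|\int\psi_{j+1}\,d\mu_{j+1}-\int\psi_j\,d\mu_j\Big|\le2\delta\,|\mu_j|\Pr[\mathcal C_j]\le160N^3\delta\Lambda^{2-k}.$$
Summing over $j<k\le N$ and using (2) proves (8).

**Conclusion.** Take $B=\{v''\}$. Since $\Lambda^{-k-1}\le4g(v'')=4g(v)/\Lambda^2$, inequality (8) contributes an error of at most $\varepsilon g(v)/4$ to the output. Together with (7), this proves the accuracy claim.

We have $W\le\Lambda$ and $\log(1/\delta)=O(\log\Lambda)$, so Theorem 4 and Lemma 5 bound the size of each message as claimed. Use the same $R$ in all compressions. All masses then have the common denominator $\prod_k(R\,|\mathcal D_k|)$, and exact arithmetic fits within the time bound. ∎

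It remains to remove the lower bound $\beta$ and to supply the estimates $\hat g$. From now on $n$ includes the source, and we assume without loss of generality that $1/\varepsilon$ is an integer.

Put $\gamma=\varepsilon/(8n^2)$. For each edge $e$, let $r(e)\ge0$ be the least integer with $b_e\gamma^{-r(e)}\ge\gamma^2$. Give each node $u$ a chain $u=u^0\to u^1\to u^2\to\cdots$ of length $\max_e r(e)=O(I)$, whose edges have probability $\gamma$. Replace each $e=(u,v)$ by the edge $(u^{r(e)},v)$ with probability $b_e\gamma^{-r(e)}$. All probabilities are now at least $\beta=\gamma^2$. The following lemma is proved in Appendix C.

**Lemma 11 (Rare edges).** *Let $g$ and $g'$ be the marginals before and after this change. Every original node $v$ satisfies $g'(v)\ge(1-\varepsilon/8)g(v)$ and $g(v)\ge(1-\varepsilon/8)g'(v)$.*

*Proof of Theorem 6.* Delete the nodes that cannot be reached from $s$ along edges of positive probability. Their marginals are zero.

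Suppose first that we have estimates $\hat g\le1$ within a factor $3$ of $g$. Make the change above and set $\hat g(u^r)=\gamma^r\hat g(u)$. Since $g'(u^r)=\gamma^rg'(u)$, Lemma 11 shows that the new instance is prepared.

Here $N=O(nI)$ and $\Lambda=\mathrm{poly}(I/\varepsilon)$. The estimates decrease geometrically along each chain, so every level has $O(n\log\Lambda)$ nodes. Proposition 10 and Lemma 11 then give all $g(v)$ within a factor $1\pm\varepsilon$, in time $\exp(O(\sqrt n\log^7(I/\varepsilon)))$.

To obtain the rough estimates, start with all edge probabilities equal to $1$, so that $g\equiv1$. Lower them to their true values one edge at a time, by a factor of at most $2$ per step. This takes $O(I)$ steps.

Each $g(v)$ is an affine function of any one edge probability, with nonnegative coefficients. One step therefore lowers it by a factor of at most $2$. The previous output, capped at $1$ and with $\hat g(s)=1$, is within a factor $3$ of the new marginals. We run the procedure above after each step, and the last run gives the theorem. ∎

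## Appendix C. Proofs of technical lemmas

*Proof of Lemma 1.* Give the nodes independent exponential thresholds $\xi_i$ of rate $\theta$, with joint law $Q_\theta$. Start from $U$, and in each round activate every node $i$ with $\sum_{u\text{ active}}\lambda_{ui}\ge\xi_i$.

By memorylessness, when a set $D$ has just become active, each inactive node $i$ activates independently with probability $1-\exp(-\theta\sum_{u\in D}\lambda_{ui})$. This is the breadth-first exploration of $\mathcal R(\theta\lambda)$. Hence $\pi(\theta)=Q_\theta(\mathcal A)$ for a set $\mathcal A$ of threshold vectors that does not depend on $\theta$.

Take $\theta=1-q$ and let $\rho=dQ_1/dQ_\theta=\prod_i\theta^{-1}e^{-q\xi_i}$. One factor of $\rho$ has $(\ell+1)$-st moment
$$\frac{(1-q)^{-\ell}}{1+\ell q}\le\exp\Big(\ell(q+q^2)-\ell q+\tfrac12\ell^2q^2\Big)\le e^{\ell(\ell+1)q^2}$$
under $Q_\theta$. By (1), it follows that $\mathbb E_\theta\,\rho^{\ell+1}\le e^\ell$. Hölder's inequality gives
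$$\pi(1)=\mathbb E_\theta[\rho\,\mathbf 1_{\mathcal A}]\le\big(e\,\pi(\theta)\big)^{\ell/(\ell+1)} .$$
If $\pi(1)\ge e^{-\ell}$, then $\pi(\theta)\ge e^{-1}\pi(1)^{1+1/\ell}\ge e^{-2}\pi(1)\ge\pi(1)/8$. Otherwise the claim is trivial. ∎

*Proof of Lemma 5.* Normalize $|\nu|=1$. The Chebyshev polynomial $\mathsf T_r$ is bounded by $1$ in absolute value on $[-1,1]$, and $\mathsf T_r(1+1/W)\ge\frac12(1+\sqrt{2/W})^r$. So for some $r=O(\sqrt W\log(1/\delta))$, the polynomial
$$P(z)=1-\frac{\mathsf T_r(1+(1-z)/W)}{\mathsf T_r(1+1/W)}$$
vanishes at $0$ and is within $\delta/3$ of $1$ at $z=1,\dots,W$. Newton's expansion gives
$$P(|A\cap Z|)=\sum_{K\subseteq Z,\ |K|\le r}c_{|K|}\,\mathbf 1[K\subseteq A].$$
Here $c_i$ is the $i$-th forward difference of $P$ at $0$, so $|c_i|\le2^{i+1}$ for $i\le W$.

Let $\phi(A)=(\mathbf 1[K\subseteq A])_{|K|\le r}$. This is a vector of dimension $M\le(W+1)^r$, and we write $\bar\phi$ for its mean under $\nu$. Choose sets $A^1,A^2,\dots$ from the support one at a time, each minimizing $\|\sum_{i\le t}(\phi(A^i)-\bar\phi)\|_2^2$.

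A choice drawn from $\nu$ would increase this quantity by at most $M$ in expectation, so the greedy choice increases it by at most $M$. After $R$ steps, the empirical mean of $\phi$ is within $\sqrt{M/R}$ of $\bar\phi$.

By Cauchy–Schwarz, the two means of $P(|A\cap Z|)$ differ by at most $2^{r+1}M/\sqrt R$. This is at most $\delta/3$ for $R=\lceil(3\cdot2^{r+1}M/\delta)^2\rceil$. Replacing $P$ by the indicator of $A\cap Z\neq\emptyset$ costs at most $\delta/3$ under each measure. ∎

*Proof of Lemma 11.* For an original edge $e=(u,v)$, let $X_e$ be the event that $e$ is live. In the new graph, this means that the replacement of $e$ and the chain from $u$ to $u^{r(e)}$ are live. In both graphs $\Pr[X_e]=b_e$, and the families of events belonging to different tails are independent.

For a set $B$ of original nodes, let $f_u(B)$ be the probability in the old graph that some $X_{(u,v)}$ with $v\in B$ occurs. Define $f'_u(B)$ in the same way in the new graph.

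Call $e$ *rare* if $r(e)\ge1$. Both a rare edge and its replacement have probability below $\gamma$. So distinct rare edges satisfy $\Pr[X_e\cap X_{e'}]\le\gamma b_e$ in both graphs. By Bonferroni's inequalities, the union over the rare edges from $u$ to $B$ has probability between $(1-n\gamma)\sum b_e$ and $\sum b_e$ in both graphs. The other edges are unchanged and independent of the rare ones. Hence
$$f'_u\ge(1-n\gamma)f_u\qquad\text{and}\qquad f_u\ge(1-n\gamma)f'_u .$$

Explore the original nodes backwards from $v$, obtaining sets $\{v\}=B_0\subseteq B_1\subseteq\cdots$, and put $B_{-1}=\emptyset$. Given the history, each $u\notin B_t$ joins independently with probability
$$\frac{f_u(B_t)-f_u(B_{t-1})}{1-f_u(B_{t-1})}.$$
As in [KKT03], the same law results if $u$ joins once $f_u(B_t)$ exceeds an independent uniform threshold. The probability that $s$ eventually joins therefore depends only on the functions $f_u$, and is monotone in them.

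Multiplying every $f_u$ by $1-n\gamma$ corresponds to silencing each node independently with probability $n\gamma$. No node is silenced with probability at least $1-n^2\gamma=1-\varepsilon/8$, independently of the live edges. Thus $g'(v)\ge(1-\varepsilon/8)g(v)$. Exchanging the two graphs gives the other inequality. ∎
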